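\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\Mtn}{M_{\mathrm{total}}}
\newcommand{\Mwtn}{M_{\mathrm{worst}}}
\newcommand{\Mt}{M_{\mathrm{total}}^{*}}
\newcommand{\Mwt}{M_{\mathrm{worst}}^{*}}

\begin{document}

\title{Distributed Computing with Heterogeneous Communication Constraints:
A Short Proof for the Three-Node Total Computation Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a MapReduce system with $N$ files and three nodes, in which Node~$k$ has an integer communication budget $L_k$ and $L=L_1+L_2+L_3$. Shakya, Li and Chen showed that, when all three budgets are even, the minimum total computation load is $\max\{N,\lceil(7N-2L)/3\rceil,3N-2L\}$. We give a short, self-contained proof. It rests on one criterion: a file assignment can be shuffled within the budgets if and only if six linear inequalities hold. Sufficiency takes one XOR of two strings at each node. Necessity is a direct decoding argument, with no induction over sets of nodes and a single line of entropy calculation. Eliminating one integer variable then gives the achievability and the converse together, with no division into regimes. The same proof covers odd budgets, for which the formula has one more term. The criterion also yields their three-node tradeoff between the total and the worst-case computation loads.
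\end{abstract}

\section{Introduction}

In a MapReduce system \cite{DG}, nodes process their input files (\emph{Map}), exchange the results (\emph{Shuffle}), and combine them (\emph{Reduce}). Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} determined how much communication can be saved by mapping files repeatedly and coding the exchange. Kiamari, Wang and Avestimehr \cite{KWA} found the least total communication for three nodes with unequal storage. Later work studied prescribed file assignments \cite{WW} and rate-limited links \cite{SG}.

Shakya, Li and Chen \cite{SLC} gave each node its own communication budget and asked how much computation is then needed. Their main characterization \cite[Theorem~2]{SLC} is the minimum total computation load $\Mt$ of three nodes with even budgets. Its achievability uses a scheduling algorithm with four parameters, which are defined through minima and maxima. Its converse uses a cut-set lemma together with the bound of \cite[Lemma~1]{LMYA}. That bound is proved by an entropy induction over sets of nodes, as is its later generalization in \cite{KNL}. With two further entropy lemmas, they also showed that $\Mt$ and the minimum worst-case load $\Mwt$ cannot always be attained by one scheme \cite[Theorem~3]{SLC}.

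In this work we replace all of these ingredients by an exact description of the feasible three-node file assignments (Lemma~\ref{lm:criterion}). Call a file \emph{private} if only one node maps it. The description is this: \emph{each node pays two units of budget for each of its private files, and the number of files mapped by exactly a given pair of nodes is at most the budget that the pair has left.} Its necessity comes from the observation that every encoder is one-to-one in the values that other nodes need from its private files. Since the description is exact, the formula for $\Mt$ is simply computed from it. No scheme parameters have to be guessed and matched with separate lower bounds, and the budgets need not be even.

Several ingredients are known. The single-node inequality in Lemma~\ref{lm:criterion} follows from \cite[Lemma~2]{KWA}. The two-node inequality is equivalent to \cite[Lemma~4]{SLC}, where it is used only for the tradeoff; see also \cite[Section~IV-D]{KWA}. Adding it over the three pairs corresponds to the last step of the induction in \cite{LMYA}. The XOR exchange is the one in \cite{JCM,LMYA,KWA,SLC}, and \cite[Example~1]{SG} treats it under per-node constraints when no file is private. Decoding with the remaining data revealed is the idea behind the acyclic bound of index coding \cite{BBJK}. Our contribution is the short proof of the inequalities, the observation that they are also sufficient, and the resulting derivation of the theorems. The bounds of \cite{LMYA,KNL} and the algorithm of \cite{SLC} are formulated for any number of nodes, whereas we treat only two and three.

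Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} illustrates them. Sections~\ref{sec:ach}--\ref{sec:total} contain the whole proof of the main theorem, and Section~\ref{sec:rest} derives the other results. No proof relies on a cited result. Throughout, $\mathbb{N}=\{0,1,2,\dots\}$, $[a:b]$ is the set of integers from $a$ to $b$, $\Hen$ is entropy in bits, and $\oplus$ is bitwise XOR.

\section{System model}\label{sec:model}

We use the model of \cite{SLC}. There are $K$ nodes, $N\ge K$ files and $Q$ output functions. The functions are partitioned into sets $\Wc_1,\dots,\Wc_K$ of size $Q/K$, and Node~$k$ computes those in $\Wc_k$. File~$n$ contributes an intermediate value $a_{q,n}$ to function~$q$. These values are independent and uniform on $\mathbb{F}_2^B$. We group them into \emph{symbols}
\[
u_{k,n}\triangleq(a_{q,n}:q\in\Wc_k),\qquad k\in[1:K],\ n\in[1:N],
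\]
which are independent uniform strings of $T\triangleq QB/K$ bits.

\textbf{\emph{Map phase}}: Node~$k$ is assigned a set $\Mc_k\subseteq[1:N]$ of $M_k\triangleq|\Mc_k|$ files, and every file is assigned to some node. Node~$k$ then \emph{holds} the symbols $u_{j,n}$ with $j\in[1:K]$ and $n\in\Mc_k$.

\textbf{\emph{Shuffle phase}}: Node~$k$ broadcasts a message $x_k$, a function of $(u_{j,n}:j\ne k,\ n\in\Mc_k)$, subject to
\begin{equation}\label{eq:budget}
\Hen(x_k)\le L_kT.
\end{equation}
We call $L_k\in\mathbb{N}$ the \emph{budget} of Node~$k$, and write $L\triangleq\sum_kL_k$.

\textbf{\emph{Reduce phase}}: From the messages and the symbols it holds, Node~$k$ must recover $u_{k,1},\dots,u_{k,N}$ without error.

\begin{definition}
An assignment $(\Mc_1,\dots,\Mc_K)$ is \emph{feasible} if some messages satisfying \eqref{eq:budget} let every node recover its symbols. Its total and worst-case computation loads are $\Mtn\triangleq\sum_kM_k$ and $\Mwtn\triangleq\max_kM_k$. Their minima over feasible assignments are $\Mt$ and $\Mwt$.
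\end{definition}

Let $\Sc_\Ac$ be the set of files assigned to exactly the nodes in $\Ac$, and let $S_\Ac\triangleq|\Sc_\Ac|$. We abbreviate $S_{\{1,2\}}$ to $S_{12}$, and so on. The \emph{private symbols} of Node~$k$ are
\[
P_k\triangleq(u_{j,n}:j\neq k,\ n\in\Sc_k).
\]
There are $(K-1)S_k$ of them. Each is held only by Node~$k$ and is needed by another node.

\section{Main results}\label{sec:results}

The theorems are numbered as in \cite{SLC}. The main one is Theorem~\ref{thm:total}.

\subsection{The case with $K=2$}

\begin{theorem}[$K=2$]\label{thm:two}
For two nodes, $\Mt=\max\{N,2N-L\}$ and $\Mwt=N-\min\{L_1,L_2,\lfloor N/2\rfloor\}$. One assignment attains both.
\end{theorem}

The proof is in Section~\ref{sec:two}.

\subsection{The case with $K=3$}

\begin{theorem}[Total, $K=3$]\label{thm:total}
For three nodes with budgets $L_1,L_2,L_3\in\mathbb{N}$, let $h\triangleq\sum_k\lfloor L_k/2\rfloor$. Then
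\begin{equation}\label{eq:main}
\Mt=\max\Big\{N,\ \Big\lceil\frac{7N-2L}{3}\Big\rceil,\ 3N-2L,\ 2N-h\Big\}.
\end{equation}
If all three budgets are even, the last term can be deleted.
\end{theorem}

The even case is \cite[Theorem~2]{SLC}. For odd budgets the last term can matter: with $N=3$ and $L_1=L_2=L_3=1$, it raises the maximum from $5$ to $6$. Section~\ref{sec:total} derives the theorem from the following lemma, whose two directions are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{lemma}[Feasibility, $K=3$]\label{lm:criterion}
For a three-node assignment, let $r_k\triangleq L_k-2S_k$. The assignment is feasible if and only if
\begin{align}
r_k&\ge0 &&\text{for every node }k,\label{eq:one}\\
S_{ij}&\le r_i+r_j &&\text{for every pair }i\ne j.\label{eq:pair}
\end{align}
\end{lemma}

The lemma also gives the worst-case loads found in \cite[Proposition~1]{SLC}, as shown in Section~\ref{sec:worst}.

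\begin{proposition}[Worst, $K=3$]\label{prop:worst}
For three nodes with $L_1\le L_2\le L_3$, let $m_0\triangleq\lceil N/2-L_1/4\rceil$. Then
\[
\Mwt=\begin{cases}
\lceil N/3\rceil&\text{if }L_1\ge2\lceil N/3\rceil,\\
N-L_1-L_2&\text{if }L\le N/2,\\
m_0&\text{if }2\le L_1\le 2N/3\text{ and }(3N-L_1-L_2)/5\le m_0\le L_3/2.
\end{cases}
\]
\end{proposition}

\subsection{Tradeoff between $\Mt$ and $\Mwt$}

\begin{theorem}[$\Mt$ vs.\ $\Mwt$]\label{thm:tradeoff}
Every feasible three-node assignment satisfies
\begin{equation}\label{eq:tradeoff}
\Mtn+2\Mwtn\ge3N-\min_{i\ne j}\{L_i+L_j\}.
\end{equation}
Hence, if $\Mt<3N-2\Mwt-\min_{i\ne j}\{L_i+L_j\}$, no scheme attains both $\Mt$ and $\Mwt$.
\end{theorem}

The proof is in Section~\ref{sec:tradeoff}.

\section{Examples}\label{sec:examples}

We revisit two examples of \cite{SLC}.

\subsection{Example with $(L_1,L_2,L_3)=(2,4,6)$ and $N=8$}

Take $\Sc_1=\{1\}$, $\Sc_2=\{2,3\}$, $\Sc_3=\{4,5\}$, $\Sc_{13}=\{6,7\}$ and $\Sc_{23}=\{8\}$. After the private symbols are sent, the remaining budgets are $(r_1,r_2,r_3)=(0,0,2)$. Node~3 uses its two units to send
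\[
(u_{2,6},\,u_{2,7})\oplus(u_{1,8},\,0).
\]
Node~1 holds the first string and needs the second, while Node~2 holds the second and needs the first. The total load is $11$, the value of \eqref{eq:main}.

\subsection{Example with $(L_1,L_2,L_3)=(2,2,14)$ and $N=7$}

Here $\Mt=7$, and \eqref{eq:tradeoff} reads $\Mtn+2\Mwtn\ge17$. Since $\Mtn\le3\Mwtn$, we get $\Mwtn\ge4$, the bound obtained by contradiction in \cite{SLC}. The feasible assignment with $S_1=1$, $S_3=4$ and $S_{12}=2$ attains it. As $7+2\cdot4<17$, no scheme attains both minima.

\section{Achievability for the three-node system}\label{sec:ach}

Assume \eqref{eq:one} and \eqref{eq:pair}. Split each $\Sc_{ij}$ into a part of at most $r_i$ files, served by Node~$i$, and a part of at most $r_j$ files, served by Node~$j$.

Let $\{i,j,k\}=\{1,2,3\}$. Node~$k$ lists in a string $y_{k\to j}$ the symbols $u_{j,n}$ of the files that it serves in $\Sc_{ki}$, and pads the string with zeros to a length of $r_k$ symbols. It forms $y_{k\to i}$ from $\Sc_{kj}$ in the same way, and broadcasts
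\[
x_k=\big(P_k,\ y_{k\to i}\oplus y_{k\to j}\big).
\]
This message is $2S_k+r_k=L_k$ symbols long, so \eqref{eq:budget} holds. Node~$j$ maps the files of $\Sc_{kj}$, so it can cancel $y_{k\to i}$ and obtain $y_{k\to j}$. Likewise it obtains $y_{i\to j}$ from $x_i$. These two strings contain its symbols for $\Sc_{ik}$, while $P_i$ and $P_k$ contain its symbols for $\Sc_i$ and $\Sc_k$. It maps all other files itself. The assignment is therefore feasible.

\section{Converse}\label{sec:conv}

Fix any scheme for a feasible assignment. Let $U$ be a collection of $\ell$ symbols, and let $Z$ consist of all the other symbols. If $Z$ and the messages $(x_k)_{k\in\Ac}$ determine $U$, then independence and \eqref{eq:budget} give
\begin{equation}\label{eq:count}
\ell T=\Hen(U\mid Z)\le\Hen\big((x_k)_{k\in\Ac}\mid Z\big)\le T\sum_{k\in\Ac}L_k.
\end{equation}

\subsection{One node}\label{sec:onenode}

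We claim that
\begin{equation}\label{eq:claim}
\text{$x_k$ and the symbols that Node~$k$ holds outside $P_k$ determine $P_k$.}
\end{equation}
Take two realizations of the symbols held by Node~$k$ that agree outside $P_k$ and differ at some $u_{j,n}$ in $P_k$. In both, set the symbols not held by Node~$k$ to zero. Every other node then holds the same values in the two realizations, and so sends the same message. Yet Node~$j$ decodes two different values of $u_{j,n}$. Hence $x_k$ differs, which proves \eqref{eq:claim}.

Now \eqref{eq:count} with $U=P_k$ gives $(K-1)S_k\le L_k$. For $K=3$ this is \eqref{eq:one}.

\subsection{Two nodes}

Let $K=3$. By symmetry it suffices to treat Nodes~1 and~2. Let
\[
V\triangleq(u_{3,n}:n\in\Sc_{12}),\qquad U\triangleq(V,P_1,P_2),
\]
and suppose that we know $x_1$, $x_2$ and the symbols $Z$ outside $U$. Node~3 holds only symbols of $Z$, so its decoder gives us $V$. We now know every symbol outside $P_1$ and $P_2$. Node~1 holds no symbol of $P_2$, so \eqref{eq:claim} gives us $P_1$ from $x_1$. In the same way, $x_2$ gives us $P_2$. Thus \eqref{eq:count} yields
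\begin{equation}\label{eq:pair2}
S_{12}+2S_1+2S_2\le L_1+L_2,
\end{equation}
which is \eqref{eq:pair}. This completes the proof of Lemma~\ref{lm:criterion}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:total} (the total computation load)}\label{sec:total}

Let $s\triangleq S_1+S_2+S_3$ and $d\triangleq S_{12}+S_{13}+S_{23}$. The other $N-s-d$ files are mapped three times, so
\[
\Mtn=3N-2s-d.
\]
By Lemma~\ref{lm:criterion}, we may choose each $S_k$ in $[0:\lfloor L_k/2\rfloor]$ and then each $S_{ij}$ in $[0:r_i+r_j]$, subject only to $s+d\le N$, and there are no other feasible choices. The three numbers $r_i+r_j$ add up to $2L-4s$. So the pairs $(s,d)$ of feasible assignments are exactly the integer pairs with
\[
0\le s\le\min\{N,h\},\qquad 0\le d\le\min\{N-s,\ 2L-4s\}.
\]
For a given $s$, the largest $d$ gives the load $\max\{2N-s,\ 3N-2L+2s\}$. Hence, for an integer $m$, we have $\Mt\le m$ if and only if some integer $s$ satisfies
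\[
\max\{0,\ 2N-m\}\ \le\ s\ \le\ \min\Big\{N,\ h,\ \frac{m-3N+2L}{2}\Big\}.
\]
The left side is an integer, so such an $s$ exists exactly when each term on the left is at most each term on the right. Apart from the trivial $0\le N$ and $0\le h$, these conditions are
\[
m\ge3N-2L,\qquad m\ge N,\qquad m\ge2N-h,\qquad 3m\ge7N-2L.
\]
This proves \eqref{eq:main}. If all budgets are even, then
\[
2N-h=2N-\frac L2=\frac14\cdot N+\frac34\cdot\frac{7N-2L}{3},
\]
so the last term of \eqref{eq:main} is at most the larger of the first two.\hfill$\square$

\section{Proofs of the tradeoff and the remaining results}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:tradeoff}

Label the nodes so that $L_1+L_2$ is the smallest sum of two budgets. Every file is mapped at least once and those of $\Sc_{12}$ twice, so $\Mtn\ge N+S_{12}$. Also $\Mwtn\ge M_3=N-S_1-S_2-S_{12}$. By \eqref{eq:pair2},
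\[
\Mtn+2\Mwtn\ge3N-(S_{12}+2S_1+2S_2)\ge3N-L_1-L_2.
\]
This is \eqref{eq:tradeoff}. A scheme attaining both minima would satisfy it with $\Mtn=\Mt$ and $\Mwtn=\Mwt$, which gives the second assertion.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:two}

For $K=2$, Section~\ref{sec:onenode} shows that $S_1\le L_1$ and $S_2\le L_2$ are necessary. Sending $x_k=P_k$ shows that they suffice. The loads are $\Mtn=2N-(S_1+S_2)$ and $\Mwtn=N-\min\{S_1,S_2\}$, where
\[
S_1+S_2\le\min\{N,L\},\qquad \min\{S_1,S_2\}\le\mu\triangleq\min\{L_1,L_2,\lfloor N/2\rfloor\}.
\]
To meet both bounds, start from $S_1=S_2=\mu$ and increase these numbers within their budgets until their sum is $\min\{N,L\}$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:worst}}\label{sec:worst}

Each of the three values is a lower bound on $\Mwtn$, because, respectively,
\[
N\le M_1+M_2+M_3,\qquad N-M_3\le L_1+L_2,\qquad N-M_2-M_3\le S_1\le L_1/2.
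\]
The second uses \eqref{eq:pair2} and the third uses \eqref{eq:one}. For equality, we test the assignments of \cite[Section~VI]{SLC} with Lemma~\ref{lm:criterion}. Sets that are not mentioned are empty.

In the first case, make all files private, with $S_k\le\lceil N/3\rceil\le L_k/2$ for each $k$.

In the second case, take $S_{ij}=L_i+L_j$ and $S_{123}=N-2L$. Then $r_k=L_k$, so the assignment is feasible, and $M_k=N-L+L_k\le N-L_1-L_2$.

In the third case, take $S_1=S_2=N-2m_0$, $S_3=m_0$ and $S_{12}=3m_0-N$. These numbers add up to $N$ and give $M_1=M_2=M_3=m_0$. They are nonnegative, because $2\le L_1\le2N/3$ implies $N/3\le m_0\le N/2$. Condition \eqref{eq:one} holds because $2N-4m_0\le L_1\le L_2$ and $2m_0\le L_3$. Condition \eqref{eq:pair} then reduces to $3N-5m_0\le L_1+L_2$, which is assumed.\hfill$\square$

\section{Conclusion}

For three nodes, six linear inequalities decide whether a file assignment is feasible under individual communication budgets. They give a short proof of the minimum total computation load found in \cite{SLC}, extend it from even budgets to all nonnegative integer budgets, and imply the tradeoff with the worst-case load. The argument uses the fact that a file which is not private is missing from at most one node. This fails for four or more nodes, and we make no claim about that case.

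\end{document}
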